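\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ks}{k^\star}

\title{\bf A Short Proof of the Optimal Rate and Limiting Distribution for a Change Point in the Spectral Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the estimation of the time at which the spectral density of a time series changes. Mosaferi, Safikhani and Bai (2025) fit a long autoregression on either side of a preliminary split and then update the split by least squares. Their main theorem identifies the limit of the rescaled error as the maximizer of a two-sided Brownian motion with drift. We prove this theorem from two elementary lemmas. A single first-moment bound removes both the estimation error and the truncation error, and it serves for the optimal rate as well as for the limit. The argument allows the lag to grow, needs only four moments of the innovations, and uses neither exponential inequalities nor recursive refinement of rates. The same two lemmas give the rate of the preliminary estimator and verify the accuracy that was assumed of the Yule--Walker fits.
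\end{abstract}

\section{Introduction}

In many recordings, such as EEG signals at the onset of a seizure, a structural break alters the serial dependence of the data rather than their level. A confidence interval for the time of the break rests on two results: a localization rate without superfluous logarithms, and a limiting distribution at that rate.

For models of fixed dimension, both are classical. Under a shrinking jump, the maximizer of a Brownian motion with drift appears in Picard (1985) for autoregressions, in Yao (1987) for independent observations and in Bai (1997) for regression; Ling (2016) treats nonlinear time series. Cox (2022) shortens the last step of Bai's argument with a generalized argmax theorem, taking the rate and an invariance principle as inputs. In growing dimension, Kaul et al.\ (2021, 2023) estimate the nuisance parameters first and insert them in the squared loss, for independent data. More recently, Sun, Karmakar and Michailidis (2026) localize mean shifts in vector autoregressions whose dynamics do not change.

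The closest work is Mosaferi, Safikhani and Bai (2025), hereafter MSB, who carry the plug-in method over to a change between two autoregressions of infinite order. The model, the estimators and the theorems that we reprove are theirs, and we keep their theorem numbers. Their proofs use twelve auxiliary lemmas, a concentration inequality for mixing sub-Weibull sequences, and an infinite recursion that sharpens the rate step by step. The effect of the nuisance estimates is bounded once for the rate and again for the limit.

In this article, we give a short proof of their main result, the limiting distribution (Theorem~\ref{thm:limit}), under a subset of its hypotheses. The optimal rate (Theorem~\ref{thm:rate}) is obtained on the way. There are three simplifications. (1) Mixing is used once, to bound the Wold coefficients. From then on the series is a bounded linear image of independent noise, and variance computations suffice. (2) All nuisance terms are dominated by one envelope that does not involve the fitted coefficients, so they can be bounded in expectation (Lemma~\ref{lem:key}). (3) The drift of the criterion is monotone on each side of the change point. It therefore has to be checked only at dyadic distances for the rate, and only pointwise for the limit.

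The remaining ideas are borrowed. Combining a martingale limit theorem with the argmax theorem is the route of MSB, dyadic peeling is as in van der Vaart and Wellner (1996, Theorem~3.2.5), and second-moment analysis of long autoregressions goes back to Berk (1974).

We also reprove the rate of the preliminary estimator (Theorem~\ref{thm:near}), which the proof of the main theorem does not need. One difference in hypotheses should be noted. MSB state their two rate theorems without a bound on the omitted autoregressive coefficients, although their proofs use one. We assume that bound explicitly, and Remark~\ref{rem:tail} shows that the optimal rate can fail without it. In the main theorem it is already one of their hypotheses.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:near} and~\ref{sec:opt} state the results for the two estimators, and Section~\ref{sec:disc} concludes. The proofs are in the Supplementary Material, where Sections~B and~C together form the complete proof of the main theorem.

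\medskip\noindent
\textit{Notation.} We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for vector norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|U\|_{L^m}=(\E|U|^m)^{1/m}$. A prime denotes transposition and $B$ is the backshift operator. Time intervals consist of integers, and $|I|$ is the size of $I$. The constant $C$ may change from line to line and depends only on the constants in our conditions. Throughout, $T$ is large and limits are taken as $T\to\infty$.

\section{Preliminaries and Model Formulation}\label{sec:model}

\subsection{The two stationary regimes}

For $i=1,2$, let $X^{(i)}$ be a centered, purely nondeterministic stationary process with spectral density $f_i$ and innovations $\epsilon^{(i)}$. Its autoregressive and moving average representations are
\[
\Phi_i(B)X^{(i)}=\epsilon^{(i)},\qquad X^{(i)}=\Psi_i(B)\epsilon^{(i)},
\]
where $\Phi_i(z)=1-\sum_{j\ge1}\phi^\star_{i,j}z^j$ has absolutely summable coefficients and $\Psi_i(z)=1+\sum_{h\ge1}\psi_{i,h}z^h$ has square summable coefficients.

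\subsection{The observed series}

Let $\ks=\lfloor T\tau^\star\rfloor$ be the change point. Put $i(t)=1$ for $t\le\ks$ and $i(t)=2$ for $t>\ks$, and let $\epsilon_t=\epsilon^{(i(t))}_t$. The series $X$ coincides with $X^{(1)}$ up to time $\ks$ and satisfies
\begin{equation}\label{eq:model}
X_t=\sum_{j\ge1}\phi^\star_{i(t),j}X_{t-j}+\epsilon_t
=\phi_{i(t)}^{\star\prime}Z_t+R_t+\epsilon_t .
\end{equation}
Here $Z_t=(X_{t-1},\dots,X_{t-p})'$, the vector $\phi_i^\star\in\mathbb R^p$ holds the first $p$ coefficients, and $R_t$ collects the lags beyond $p$. As in MSB, $Z_t$ is used for every $t\ge1$. The coefficients, the lag $p$ and $\tau^\star$ may depend on $T$. We set
\[
\eta^\star=\phi_1^\star-\phi_2^\star,\qquad \xi=\|\eta^\star\|_2,\qquad
\rho=\max_{i}\sum_{j>p}|\phi^\star_{i,j}|,\qquad q=p^2\log(p\vee T).
\]
The jump size $\xi$ is called $\xi_2$ in MSB. A candidate split $k$ assigns the times in $I_k=(k\wedge\ks,\,k\vee\ks]$ to the wrong regime. With $g_t=\eta^{\star\prime}Z_t$, define
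\[
G(k)=\sum_{t\in I_k}g_t^2,\qquad M(k)=\sgn(k-\ks)\sum_{t\in I_k}\epsilon_tg_t .
\]

\section{The Near Optimal Estimator of $\lfloor T\tau^\star\rfloor$}\label{sec:near}

On an interval $J$ with sample mean $\bar X_J$, let
\[
\hat\gamma_h=\frac1{|J|}\sum_{t,\,t+h\in J}(X_t-\bar X_J)(X_{t+h}-\bar X_J).
\]
The Yule--Walker fit solves $(\hat\gamma_{|j-l|})_{j,l=1}^p\,\phi=(\hat\gamma_1,\dots,\hat\gamma_p)'$; any value may be assigned if the matrix is singular. Let $\hat\phi_1(k)$ and $\hat\phi_2(k)$ be the fits on $(0,k]$ and $(k,T]$. The preliminary estimator $\hat k$ is the smallest minimizer over $2\le k\le T-1$ of
\[
\mathcal L(k)=\sum_{t=1}^k\{X_t-\hat\phi_1(k)'Z_t\}^2+\sum_{t=k+1}^T\{X_t-\hat\phi_2(k)'Z_t\}^2 .
\]

\subsection{Conditions and localization error}

The following conditions are those of MSB. Their constants do not depend on $T$.

\medskip\noindent
{\bf Condition A} (On the distribution of the series):
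\begin{itemize}
\item[(a)] The sequences $\epsilon^{(1)}$ and $\epsilon^{(2)}$ are independent. Each is i.i.d., centered, of variance $\sigma^2>0$ and sub-Weibull: $\|\epsilon_t^{(i)}\|_{L^m}\le K_\epsilon m^{1/\gamma_2}$ for $m\ge1$.
\item[(b)] The $\beta$-mixing coefficients of $X^{(1)}$ and $X^{(2)}$ satisfy $\beta(n)\le2\exp(-cn^{\gamma_1})$, with $c,\gamma_1>0$.
\item[(c)] The covariance matrix of $p$ consecutive values, of $X$ or of either regime, has its eigenvalues in $[\kappa_{\min},\kappa_{\max}]\subset(0,\infty)$.
\end{itemize}

\noindent
{\bf Condition B} (On the location and size of the change):
\begin{itemize}
\item[(a)] For some $l_T\to0$, the number $N=Tl_T$ tends to infinity and $p^2\log p\le N\le\ks\wedge(T-\ks)$.
\item[(b)] For some $0<b<1/2$, we have $q/(\xi\sqrt N)\le CT^{-b}$.
\end{itemize}

\begin{remark}
MSB require the constant in B(b) to be small. They also impose a part (c), namely $\sup_\lambda|f_1(\lambda)-f_2(\lambda)|\ge v>0$. We need neither requirement. We do use their tail bound
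\begin{equation}\label{eq:tail}
\rho\le\sqrt{p\log(p\vee T)/T},
\end{equation}
which is the weakest case, $r=0$, of the second half of their Condition C. By B(a), $p\le2\sqrt T$, so $q=p^2\log T$ and $\rho\to0$. By B(b),
\begin{equation}\label{eq:scales}
\rho\le\sqrt{pq/N}\le q/\sqrt N\le C\xi T^{-b},\qquad N\xi^2/q\to\infty .
\end{equation}
\end{remark}

\begin{theorem}\label{thm:near}
Under Conditions A and B and the tail bound \eqref{eq:tail}, there are constants $K_0$ and $K_1$ such that, with probability tending to one,
\[
|\hat k-\ks|\le K_0\,\frac{p^2\log(p\vee T)}{\xi^2}
\qquad\text{and}\qquad
\max_i\|\hat\phi_i(\hat k)-\phi_i^\star\|_2\le K_1\sqrt{q/N}.
\]
\end{theorem}

The first inequality is the rate given by MSB. The second is the accuracy that they assume for the next stage.

\section{The Optimal Estimator of $\lfloor T\tau^\star\rfloor$}\label{sec:opt}

Given estimates $\hat\phi_1$ and $\hat\phi_2$, let $\tilde k=T\tilde\tau$ be the smallest minimizer over $2\le k\le T-1$ of
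\[
Q(k)=\sum_{t=p}^k(X_t-\hat\phi_1'Z_t)^2+\sum_{t=k+1}^T(X_t-\hat\phi_2'Z_t)^2 .
\]
The algorithm of MSB takes $\hat\phi_i=\hat\phi_i(\hat k)$. The results below hold for any estimates that meet the next condition, however they depend on the data.

\medskip\noindent
{\bf Condition C} (On the fitted and omitted coefficients): The tail bound \eqref{eq:tail} holds, and for some constant $K_1$ the event $\mathcal E=\{\max_i\|\hat\phi_i-\phi_i^\star\|_2\le K_1\sqrt{q/N}\}$ has probability tending to one.

\medskip
By Theorem~\ref{thm:near}, for the algorithm of MSB this condition reduces to \eqref{eq:tail}.

\subsection{Rate of convergence}

For $p-1\le k\le T$, define the remainder $\mathcal R(k)$ by
\begin{equation}\label{eq:decomp}
Q(k)-Q(\ks)=G(k)-2M(k)+\mathcal R(k).
\end{equation}
The next lemma is all that we need to know about estimation and truncation.

\begin{lemma}\label{lem:key}
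Under Conditions A--C, for every $n\ge1$,
\[
\E\Big[\mathbf 1_{\mathcal E}\max_{|k-\ks|\le n}|\mathcal R(k)|\Big]\le CT^{-b}\big(n\xi^2+\sqrt{n\xi^2}\,\big).
\]
\end{lemma}

\begin{theorem}\label{thm:rate}
Under Conditions A--C, the jump size $\xi$ is bounded, and for every fixed $L>0$,
\[
\Pb\big(\xi^2|\tilde k-\ks|\ge L\big)\le\frac1L\Big(\frac{c_0\sigma^2}{\kappa_{\min}}+C\sqrt\xi\Big)+o(1),
\]
where $c_0$ is an absolute constant. In particular, $\tilde k-\ks=O_p(\xi^{-2})$.
\end{theorem}

This gives both conclusions of Theorem~4.1 in MSB. If $\xi$ stays away from zero, the error is $O_p(1)$. If $\xi\to0$, take $L=c_0\sigma^2/(a\kappa_{\min})$, so that the probability is at most $a+o(1)$. When $K_X$ bounds the sub-Weibull norm of $X_t$, we have $\sigma^2\kappa_{\min}\le2^{4/\gamma_2}K_\epsilon^2K_X^2$. Hence $L\le c_0a^{-1}2^{4/\gamma_2}(K_\epsilon\vee K_X)^4/\kappa_{\min}^2$, which is their threshold.

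\begin{remark}\label{rem:tail}
Conditions A and B alone do not imply this rate, even with B(c). Take $p=1$, $\tau^\star=1/2$, Gaussian noise, and coefficients $(1/4,1/2,0,\dots)$ and $(1/2,0,\dots)$. Then $\xi=1/4$, but both regimes have lag-one autocorrelation $1/2$. Let $D_k=\sum_{t=1}^kX_{t-1}(X_t-X_{t-1}/2)$. Whatever the fits are, $Q(k)$ is an affine function of $D_k+\theta\sum_{t=1}^kX_{t-1}^2$, where $\theta=(1-\hat\phi_1-\hat\phi_2)/2$. The second term is monotone in $k$, so $D_k-D_{\tilde k}$ keeps one sign on at least one side of $\tilde k$. In each regime, however, $D$ has centered increments and satisfies the invariance principle, with variance $4\pi\int_{-\pi}^{\pi}(\cos\lambda-1/2)^2f_i(\lambda)^2d\lambda>0$. For fixed $m$, the probability that $D_k-D_{\ks+m}$ keeps one sign on a side of $\ks+m$ therefore tends to zero. Thus $|\tilde k-\ks|\to\infty$ in probability.
\end{remark}

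\subsection{Limiting distribution}

{\bf Condition D} (On the limiting variances): For $i=1,2$ and $t$ in regime $i$,
\[
\xi^{-2}\E g_t^2\to\sigma_i^2\in(0,\infty),\qquad
\xi^{-2}\Var(\epsilon_tg_t)\to\sigma_i^{\star2}\in(0,\infty).
\]

When $\xi\to0$, Lemma~\ref{lem:filter}(iii) shows that the choice of $t$ is immaterial, and that the stationary covariances of regime $i$ give the same limits. For independent standard Brownian motions $W_1$ and $W_2$, let
\[
\mathcal Z(r)=
\begin{cases}
2W_1(-r)+r,& r\le0,\\[2pt]
\dfrac{2\sigma_2^\star}{\sigma_1^\star}W_2(r)-\dfrac{\sigma_2^2}{\sigma_1^2}\,r,& r>0.
\end{cases}
\]

\begin{theorem}[Main theorem]\label{thm:limit}
If Conditions A--D hold and $\xi\to0$, then
\[
T\,\frac{\sigma_1^4}{\sigma_1^{\star2}}\,\xi^2(\tilde\tau-\tau^\star)\overset{d}{\longrightarrow}\argmax_{r\in\mathbb R}\mathcal Z(r).
\]
\end{theorem}

\begin{remark}
MSB also assume $q/(\xi^2N)\to0$, which follows from \eqref{eq:scales}. Dispensing with B(c) matters more. Lemma~\ref{lem:filter}(iii) gives $\sup|f_1-f_2|\le C\sqrt\xi$, so B(c) with a fixed $v$ cannot hold when $\xi\to0$. The hypotheses of Theorem~\ref{thm:limit} can be met. An example is a change between Gaussian AR(1) models with coefficients $1/2$ and $(1-T^{-1/8})/2$, with $\tau^\star=1/2$, $p=\lceil\log T\rceil$, $l_T=1/\log T$ and $b=1/4$.
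\end{remark}

\section{Discussion}\label{sec:disc}

The optimal rate and the limiting distribution both follow from \eqref{eq:decomp} and one bound on its remainder. From Conditions A(a) and A(b), the proof uses only independent innovations of common variance, bounded fourth moments, and a uniform bound on $\sum_hh|\psi_{i,h}|$. Higher moments enter only for the Yule--Walker fits.

Lemma~\ref{lem:filter}(iii) also shows that, in the setting of Theorem~\ref{thm:limit}, $\sigma_1=\sigma_2$ and $\sigma_1^\star=\sigma_2^\star=\sigma\sigma_1$. The limit is thus the symmetric law studied by Yao (1987), and a confidence interval requires only one scale parameter. Changes in the innovation variance, and innovations that are uncorrelated but dependent, lie outside Condition A and are left for future work.

\begin{thebibliography}{99}
\small
\bibitem{bai} Bai, J. (1997). Estimation of a change point in multiple regression models. \emph{Rev. Econ. Stat.} 79, 551--563.
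\bibitem{baxter} Baxter, G. (1962). An asymptotic result for the finite predictor. \emph{Math. Scand.} 10, 137--144.
\bibitem{berk} Berk, K. N. (1974). Consistent autoregressive spectral estimates. \emph{Ann. Statist.} 2, 489--502.
\bibitem{cox} Cox, G. F. (2022). A generalized argmax theorem. arXiv:2209.08793.
\bibitem{hh} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{hardy} Hardy, G. H. (1936). A note on two inequalities. \emph{J. London Math. Soc.} 11, 167--170.
\bibitem{js} Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\bibitem{k21} Kaul, A., Fotopoulos, S. B., Jandhyala, V. K. and Safikhani, A. (2021). Inference on the change point under a high dimensional sparse mean shift. \emph{Electron. J. Stat.} 15. arXiv:2007.01888.
\bibitem{k23} Kaul, A., Zhang, H., Tsampourakis, K. and Michailidis, G. (2023). Inference on the change point for high dimensional dynamic graphical models. arXiv:2005.09711.
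\bibitem{kp} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\bibitem{ling} Ling, S. (2016). Estimation of change-points in linear and nonlinear time series models. \emph{Econometric Theory} 32, 402--430.
\bibitem{msb} Mosaferi, S., Safikhani, A. and Bai, P. (2025). Optimal change point detection and inference in the spectral density of general time series models. arXiv:2503.23211.
\bibitem{picard} Picard, D. (1985). Testing and estimating change-points in time series. \emph{Adv. Appl. Probab.} 17, 841--867.
\bibitem{skm} Sun, H., Karmakar, S. and Michailidis, G. (2026). Localizing mean shifts in high-dimensional vector autoregressive models. arXiv:2611.16556.
\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{yao} Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. \emph{Ann. Statist.} 15, 1321--1328.
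\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Sections A and B prove the results of Sections~\ref{sec:near} and~\ref{sec:opt}, and can be read independently of each other. Both rely on Section C, which states four textbook facts (F1)--(F4) and proves two lemmas.

\section{Proofs for Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
As in MSB, the argument rests on $\mathcal L(\hat k)\le\mathcal L(\ks)$. Put $w_t=\epsilon_t+R_t$, $S_I=\sum_{t\in I}Z_tZ_t'$ and $\|\theta\|_I^2=\theta'S_I\theta$. Call an interval $(u,u']\subset(0,T]$ \emph{anchored} if $u$ or $u'$ lies in $\{0,\ks,T\}$. Such intervals form four nested families. Lemma~\ref{lem:filter} gives $\xi\le C$, so $qT^b\le C\sqrt N$ by \eqref{eq:scales}.

\emph{Step 1: two uniform bounds.} We claim that, with probability tending to one, for all anchored $I$ and all $\theta\in\mathbb R^p$,
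\begin{align}
\|\theta\|_I^2&\ge\tfrac14\kappa_{\min}|I|\,\|\theta\|_2^2\qquad\text{whenever }|I|\ge q,\label{eq:gram}\\
\Big|\sum_{t\in I}w_t\theta'Z_t\Big|&\le C\sqrt q\,\|\theta\|_I .\label{eq:score}
\end{align}
Let $n$ run over the $O(\log T)$ values $2^j\lceil q\rceil\le T$, $j\ge0$. For $|I|=n$, Lemma~\ref{lem:mom}(ii) and polarization bound the variance of each entry of $S_I$ by $Cn$. Hence
\[
\Pb(\|S_I-\E S_I\|_F>\kappa_{\min}n/2)\le Cp^2/n,
\]
and these bounds sum to $O(1/\log T)$. An anchored interval with $|I|\ge q$ contains an anchored interval of one of these lengths $n\ge|I|/2$. This proves \eqref{eq:gram}.

The sum of $R_t^2$ over either regime has mean at most $CT\rho^2\le Cq$ and, by Lemma~\ref{lem:mom}(ii), variance at most $CT\rho^4=o(q^2)$. By Chebyshev's inequality, with probability tending to one, $\sum_{t=1}^TR_t^2\le Cq$, and likewise $\sum_{t\in I}\epsilon_t^2\le Cq$ for the four anchored intervals of length $\lceil q\rceil$. The Cauchy--Schwarz inequality then bounds the contribution of $R_t$ to \eqref{eq:score}, and that of $\epsilon_t$ when $|I|<q$.

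For longer intervals, Lemma~\ref{lem:mom}(iii) gives
\[
\Pb\Big(\max_{I\text{ anchored},\,|I|\le2n}\Big\|\sum_{t\in I}\epsilon_tZ_t\Big\|_2^2>qn\Big)\le\frac{Cp^2}{q^2}=\frac{C}{\log^2T}.
\]
Summing over $n$, we may assume that $\|\sum_{t\in I}\epsilon_tZ_t\|_2^2\le q|I|$ for all anchored $I$ with $|I|\ge q$. Together with \eqref{eq:gram}, this proves \eqref{eq:score}.

\emph{Step 2: the Yule--Walker fits.} Apply Lemma~\ref{lem:mom}(i) with $m>2/b$ and a union bound over $O(T)$ variables. With probability tending to one, $X_t^2\le T^b$ for $-p<t\le T$, and $|J|\bar X_J^2\le T^b$ for all $J=(0,k]$ and $J=(k,T]$.

Let $|k-\ks|\le N/2$, and let $J$ be the segment that defines $\hat\phi_i(k)$, so that $|J|\ge N/2$. For $0\le j,l\le p$, the quantities $|J|\hat\gamma_{|j-l|}$ and $\sum_{t\in J}X_{t-j}X_{t-l}$ differ only through centering and $O(p)$ boundary terms. Their difference is at most $C(|J|\bar X_J^2+p\max_tX_t^2)\le CpT^b$. The Yule--Walker equations therefore read
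\[
(S_J+\mathsf E)\hat\phi_i(k)=\sum_{t\in J}Z_tX_t+\mathsf e,\qquad
\|\mathsf E\|+\|\mathsf e\|_2\le Cp^2T^b\le C\sqrt N,
\]
and they are nonsingular by \eqref{eq:gram}. For $\Delta=\hat\phi_i(k)-\phi_i^\star$ they give
\[
\|\Delta\|_J^2=\sum_{t\in J}(X_t-\phi_i^{\star\prime}Z_t)\Delta'Z_t+\Delta'(\mathsf e-\mathsf E\phi_i^\star-\mathsf E\Delta).
\]
On $J$, the residual $X_t-\phi_i^{\star\prime}Z_t$ equals $w_t$ outside $I_k$ and $w_t\pm g_t$ inside $I_k$. Also $\sqrt N\|\Delta\|_2\le C\|\Delta\|_J$ by \eqref{eq:gram}, and $\|\phi_i^\star\|_2\le C$. By \eqref{eq:score}, the right side is at most $(C\sqrt q+\sqrt{G(k)})\|\Delta\|_J+CN^{-1/2}\|\Delta\|_J^2$. Therefore
\begin{equation}\label{eq:yw}
\|\hat\phi_i(k)-\phi_i^\star\|_J^2\le C\{q+G(k)\}\qquad\text{for all }|k-\ks|\le N/2.
\end{equation}

\emph{Step 3: comparison of losses.} For any $k$, the points $k$ and $\ks$ cut $(0,T]$ into at most three anchored intervals. On each such $I$, the residual in $\mathcal L(k)$ is $w_t-\theta_I'Z_t$, where $\theta_I$ is the fitted coefficient vector minus the true one. With $V(k)=\sum_I\|\theta_I\|_I^2$, \eqref{eq:score} yields
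\[
\Big|\mathcal L(k)-\sum_{t=1}^Tw_t^2-V(k)\Big|\le C\sqrt{qV(k)}\le\tfrac12V(k)+Cq .
\]
By \eqref{eq:yw}, $V(\ks)\le Cq$. Hence $\mathcal L(\hat k)\le\mathcal L(\ks)$ forces $V(\hat k)\le Cq$.

The vector fitted on $I_{\hat k}$ is also fitted on the whole of the other regime, and its squared distances to $\phi_1^\star$ and $\phi_2^\star$ add up to at least $\xi^2/2$. If $|\hat k-\ks|\ge q$, then \eqref{eq:gram} gives
\[
\tfrac18\kappa_{\min}\xi^2\,(|\hat k-\ks|\wedge N)\le V(\hat k)\le Cq.
\]
Since $N\xi^2/q\to\infty$ and $\xi\le C$, in all cases $|\hat k-\ks|\le n_0=\lfloor K_0q/\xi^2\rfloor=o(N)$ for a suitable $K_0$.

Finally, $G(\hat k)\le G(\ks-n_0)+G(\ks+n_0)$. By \eqref{eq:g}, both terms have mean and variance at most $Cq$, so $G(\hat k)\le Cq$ with probability tending to one. The second claim now follows from \eqref{eq:yw} and \eqref{eq:gram}.
\end{proof}

\section{Proofs for Section 4}

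\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\Delta_i=\hat\phi_i-\phi_i^\star$ and $s=\sgn(k-\ks)$. Moving the split from $\ks$ to $k$ changes the residual at $t\in I_k$ from $\epsilon_t+u_t$ to $\epsilon_t-sg_t+v_t$, where $u_t$ and $v_t$ are $R_t-\Delta_1'Z_t$ and $R_t-\Delta_2'Z_t$, in an order that depends only on $s$. Expanding the squares gives
\[
\mathcal R(k)=\sum_{t\in I_k}\big\{v_t^2-u_t^2-2sg_tv_t+2\epsilon_t(v_t-u_t)\big\}.
\]
On $\mathcal E$, both $|u_t|$ and $|v_t|$ are at most $e_t=|R_t|+K_1\sqrt{q/N}\,\|Z_t\|_2$, and $R_t$ cancels in $v_t-u_t$. Thus, on $\mathcal E$,
\[
|\mathcal R(k)|\le\sum_{t\in I_k}(e_t^2+2|g_t|e_t)+4K_1\sqrt{q/N}\,\Big\|\sum_{t\in I_k}\epsilon_tZ_t\Big\|_2 .
\]
Condition A(c) and \eqref{eq:scales} give $\|g_t\|_{L^2}\le C\xi$ and $\|e_t\|_{L^2}\le C(\rho+\sqrt{pq/N})\le C\xi T^{-b}$. The first sum has nonnegative terms, so its maximum over $|k-\ks|\le n$ has mean at most $CT^{-b}n\xi^2$. By Lemma~\ref{lem:mom}(iii), the maximum of the last term has mean at most $C\sqrt{npq/N}\le CT^{-b}\sqrt{n\xi^2}$.
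\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\kappa=\xi^{-2}\min_{1\le t\le T}\E g_t^2\ge\kappa_{\min}$. By Lemma~\ref{lem:filter}, $\xi\le C$ and $\E g_t^2\le(\kappa+C\sqrt\xi)\xi^2$ for all $t$. Splits $k<p-1$ satisfy $Q(k)\ge Q(p-1)$, and $\xi^2(\ks-p)\to\infty$. It therefore suffices to bound the probability that $\mathcal E$ occurs and $Q(k)\le Q(\ks)$ for some $k\ge p-1$ with $\xi^2|k-\ks|\ge L$.

Any such $k$ lies in a shell $n\le|k-\ks|<2n$, where $n=2^j\lceil L/\xi^2\rceil\le T$ and $j\ge0$. Put $x=n\xi^2$. Since $G$ increases away from $\ks$, \eqref{eq:decomp} forces one of the events
\[
G(\ks\pm n)\le\frac{\kappa x}2,\qquad
\max_{|k-\ks|\le2n}|M(k)|\ge\frac{\kappa x}8,\qquad
\mathbf 1_{\mathcal E}\max_{|k-\ks|\le2n}|\mathcal R(k)|\ge\frac{\kappa x}4,
\]
where only splits in $[p-1,T]$ are counted. Apply Chebyshev's inequality with \eqref{eq:g} to the first, (F2) with $m=2$ to the second, and Lemma~\ref{lem:key} to the third. Their probabilities are at most
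\[
\frac{C\xi}{x},\qquad \frac{c_0\sigma^2(\kappa+C\sqrt\xi)}{2\kappa^2x},\qquad CT^{-b}(1+L^{-1/2}),
\]
with $c_0$ absolute. There are $O(\log T)$ shells, and the values of $1/x$ sum to at most $2/L$. Adding these bounds and $\Pb(\mathcal E^c)=o(1)$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $\epsilon_t$ is independent of $g_t$, we have $\sigma_i^\star=\sigma\sigma_i$. Put
\[
m_T=\frac{\sigma_1^{\star2}}{\sigma_1^4\xi^2}=\frac{\sigma^2}{\sigma_1^2\xi^2},\qquad
k_r=\ks+\lfloor rm_T\rfloor,\qquad
\Lambda(r)=\begin{cases}r,&r\le0,\\ \sigma_2^2r/\sigma_1^2,&r>0,\end{cases}
\]
with $k_r$ truncated to $[2,T-1]$. Fix $A>0$. As $m_T\to\infty$ and $m_T+p=o(N)$, for large $T$ and $|r|\le A$ the truncation is inactive and $k_r\ge p$. We treat the three terms of \eqref{eq:decomp} on $[-A,A]$.

First, Lemma~\ref{lem:key} with $n=\lceil Am_T\rceil$ gives $\sup_{|r|\le A}|\mathcal R(k_r)|=o_p(1)$.

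Second, $\E G(k_r)\to\sigma^2|\Lambda(r)|$ by Condition D and Lemma~\ref{lem:filter}(iii), while $\Var G(k_r)=O(\xi)$ by \eqref{eq:g}. Hence $G(k_r)/\sigma^2\to|\Lambda(r)|$ in probability. The convergence is uniform on $[-A,A]$, because $G(k_r)$ is monotone on each side of zero and the limit is continuous.

Third, consider the martingale differences $\zeta_t=\epsilon_tg_t/\sigma^2$ for $k_{-A}<t\le k_A$. Starting at the left end of the window lets one forward martingale cover both sides of the change point:
\[
\sum_{k_{-A}<t\le k_r}\zeta_t=\frac{M(k_r)-M(k_{-A})}{\sigma^2}.
\]
The conditional variances are $g_t^2/\sigma^2$. By the previous paragraph, their sum up to $k_r$ tends in probability to $\Lambda(r)-\Lambda(-A)$. By \eqref{eq:g}, $\sum_t\E\zeta_t^4=O(m_T\xi^4)\to0$. Apply (F3) and subtract the value at $r=0$. It follows that $M(k_r)/\sigma^2$ converges weakly to $W(\Lambda(r))$, where $W$ is a two-sided standard Brownian motion.

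Consequently, in the uniform norm on every compact interval,
\[
\frac{Q(\ks)-Q(k_r)}{\sigma^2}\ \overset{d}{\longrightarrow}\ 2W(\Lambda(r))-|\Lambda(r)| .
\]
The limit has the law of $\mathcal Z$, since $\sigma_2/\sigma_1=\sigma_2^\star/\sigma_1^\star$. It is a continuous Gaussian process with nondegenerate increments, and it tends to $-\infty$ as $|r|\to\infty$. The left side is maximized at $(\tilde k-\ks)/m_T$, which is tight by Theorem~\ref{thm:rate}. By (F4), this maximizer converges in distribution to $\argmax_r\mathcal Z(r)$. It differs from $T(\tilde\tau-\tau^\star)/m_T$ by at most $1/m_T\to0$, which completes the proof.
\end{proof}

\section{Auxiliary Results}

We use the following standard facts.
\begin{itemize}
\item[(F1)] \emph{Davydov's inequality} (Hall and Heyde, 1980, Corollary A.2, with $\alpha\le\beta$). If $U$ and $V$ are measurable with respect to $\sigma$-fields whose $\beta$-mixing coefficient is $\beta$, then $|\Cov(U,V)|\le8\beta^{1/4}\|U\|_{L^2}\|V\|_{L^4}$.

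\item[(F2)] \emph{The Doob and Burkholder inequalities} (Hall and Heyde, 1980, Theorems 2.2 and 2.10, followed by Minkowski's inequality). For martingale differences $\zeta_t$ and $m\ge2$,
\[
\Big\|\max_{I\subset J}\Big|\sum_{t\in I}\zeta_t\Big|\Big\|_{L^m}^2\le c_m\sum_{t\in J}\|\zeta_t\|_{L^m}^2,
\]
where $I$ ranges over the subintervals of the interval $J$, and $c_m$ depends only on $m$.

\item[(F3)] \emph{The martingale invariance principle} (Jacod and Shiryaev, 2003, Theorem VIII.3.33). Consider the partial sum processes of a martingale difference array on a compact time interval. Suppose that the sum of the fourth moments tends to zero, and that the accumulated conditional variance converges in probability, at each time, to a continuous deterministic function. Then the processes converge weakly, in the uniform norm, to the continuous centered Gaussian process with independent increments and that variance function.

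\item[(F4)] \emph{The argmax theorem} (van der Vaart and Wellner, 1996, Theorem 3.2.2). Suppose that processes on $\mathbb R$ converge weakly, in the uniform norm on each compact set, to a continuous process with an almost surely unique maximizer. Then any tight sequence of their maximizers converges in distribution to that maximizer. A continuous Gaussian process that tends to $-\infty$ at infinity, and whose increments have positive variance, has a unique maximizer almost surely (Kim and Pollard, 1990, Lemma 2.6).
\end{itemize}

Both lemmas below assume Conditions A and B and the tail bound \eqref{eq:tail}. In the first, the passage from $\Psi_i$ to $\Phi_i$ is an elementary uniform version of results of Wiener--Baxter type (Baxter, 1962). The bound on $\|\eta^\star\|_1$ is Carlson's inequality, proved as in Hardy (1936).

\begin{lemma}\label{lem:filter}
\begin{itemize}
\item[(i)] We have $\|\phi_i^\star\|_2\le C$, $\xi\le C$ and $\|\eta^\star\|_1^2\le C\xi$.
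\item[(ii)] We have $X=\mathsf H\epsilon$ for a deterministic lower triangular matrix $\mathsf H$, whose operator norm on $\ell_2(\mathbb Z)$ is at most $C$.
\item[(iii)] All covariance matrices in Condition A(c) lie within $C\sqrt\xi$ of one another in operator norm, and $\sup|f_1-f_2|\le C\sqrt\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $t$ in regime $i$, \eqref{eq:model} and Condition A(c) give $\kappa_{\min}\|\phi_i^\star\|_2^2\le\E(X_t-\epsilon_t-R_t)^2\le C$. Hence $\xi\le C$. Since $\rho\to0$, Parseval's identity also gives $\int|\Phi_i|^2\le C$, where integrals are over the unit circle.

The innovation $\epsilon_0^{(i)}$ is a function of $(X_t^{(i)})_{t\le0}$, and $\sigma^2\psi_{i,h}=\Cov(X_h^{(i)},\epsilon_0^{(i)})$. By (F1) and Condition A(b), $\sum_hh|\psi_{i,h}|\le C$. Substituting one representation of $X^{(i)}$ in the other shows that $\Phi_i\Psi_i=1$. Thus $\Phi_i$ is continuously differentiable along the circle, and its derivative satisfies
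\[
|\dot\Phi_i|=|\dot\Psi_i|\,|\Phi_i|^2\le C|\Phi_i|^2 .
\]
As $\Phi_i$ has mean value one, $\sup|\Phi_i|\le1+\int|\dot\Phi_i|\le C$. The same display now gives $\sup|\dot\Phi_i|\le C$, and so $\sum_jj^2\phi_{i,j}^{\star2}\le C$ by Parseval's identity. The Cauchy--Schwarz inequality yields $\sum_j|\phi^\star_{i,j}|\le C$ and
\[
\|\eta^\star\|_1^2\le\sum_{j=1}^p(1+\xi^2j^2)\eta_j^{\star2}\;\sum_{j\ge1}\frac1{1+\xi^2j^2}\le C\xi^2\cdot\frac{\pi}{2\xi}.
\]

(ii) Let $Y=\Psi_1(B)\epsilon$, and let $\mathsf P$ denote multiplication by $\mathbf 1\{t>\ks\}$. The sequence $X-Y$ vanishes up to time $\ks$, and \eqref{eq:model} gives $\Phi_2(B)(X-Y)=\mathsf P\{\Phi_1(B)-\Phi_2(B)\}Y$. Hence $X=\mathsf H\epsilon$ with
\[
\mathsf H=\Psi_1(B)+\Psi_2(B)\,\mathsf P\,\{\Phi_1(B)-\Phi_2(B)\}\,\Psi_1(B).
\]
The operator norm of a filter is at most the $\ell_1$ norm of its coefficients, so $\|\mathsf H\|\le C$.

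(iii) The coefficients of $\Phi_1-\Phi_2$ have $\ell_1$ norm at most $\|\eta^\star\|_1+2\rho\le C\sqrt\xi$, by (i) and \eqref{eq:scales}. The same bound follows for $\Psi_2-\Psi_1=\Psi_2(\Phi_1-\Phi_2)\Psi_1$. So $\mathsf H$, $\Psi_1(B)$ and $\Psi_2(B)$ have bounded norms and lie within $C\sqrt\xi$ of one another. The claims follow, because the covariance operators are $\sigma^2\mathsf H\mathsf H'$ and $\sigma^2\Psi_i(B)\Psi_i(B)'$, and $f_i=\sigma^2|\Psi_i|^2/(2\pi)$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $F_t=\sum_ja_jX_{t-j}$ with deterministic $a\in\ell_1$, and let $J$ be an interval of length $n$. Then:
\begin{itemize}
\item[(i)] $\|F_t\|_{L^m}\le C_m\|a\|_2$ for each $m\ge2$;
\item[(ii)] $\Var\big(\sum_{t\in J}F_t^2\big)\le Cn\|a\|_1^2\|a\|_2^2$;
\item[(iii)] $\E\max_{I\subset J}\|\sum_{t\in I}\epsilon_tZ_t\|_2^4\le C(pn)^2$, where $I$ ranges over subintervals.
\end{itemize}
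In particular,
\begin{equation}\label{eq:g}
\|g_t\|_{L^4}\le C\xi,\qquad \Var G(k)\le C|k-\ks|\,\xi^3 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:filter}(ii), $(F_t)_{t\in J}=\mathsf A\epsilon$, where $\|\mathsf A\|\le C\|a\|_1$ and each row of $\mathsf A$ has Euclidean norm at most $C\|a\|_2$. Part (i) follows from (F2), which also shows that the series converge in $L^m$.

For (ii), put $\mathsf K=\mathsf A'\mathsf A$. Independence of the innovations gives
\[
\Var(\epsilon'\mathsf K\epsilon)=\sum_s\mathsf K_{ss}^2\Var(\epsilon_s^2)+2\sigma^4\sum_{s\ne u}\mathsf K_{su}^2
\le C\|\mathsf K\|_F^2\le C\|\mathsf A\|^2\|\mathsf A\|_F^2\le Cn\|a\|_1^2\|a\|_2^2 .
\]
This holds for finitely many columns of $\mathsf A$, and then in general by convergence in $L^4$.

For (iii), each coordinate of $\epsilon_tZ_t$ is a martingale difference sequence with $L^4$ norm at most $C$. By (F2), the squared maximum for that coordinate has $L^2$ norm at most $Cn$. Summing over the $p$ coordinates proves the claim.

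Finally, \eqref{eq:g} is the case $a=\eta^\star$ of (i) and (ii), combined with $\|\eta^\star\|_1^2\le C\xi$.
\end{proof}

\end{document}
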